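# The Linear Complementarity Problem, Perturbation, and Cramer's Rule

Claude

*Autonomous unpublished manuscript*

#### Abstract

Adler and Verma proved that a linear complementarity problem (LCP) whose matrix lies in a Lemke processable class of semimonotone matrices reduces in polynomial time to the LCP obtained by adding a small $\epsilon>0$ to the diagonal. To return from the perturbed problem to the original one, they use the theorems of Gordan and Farkas and a polynomial time algorithm for linear programming. We show that Cramer's rule suffices for this step. For integer data, one multiplies the perturbed solution by a determinant and a power of $\epsilon$, and rounds to the nearest integers. The result gives either an exact solution or a secondary ray, which for these classes certifies that no solution exists. The same argument supplies an explicit $\epsilon$ of polynomial size and needs no nondegeneracy assumption.

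## 1 Introduction

For an $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem is

$$\mathbf{LCP}(q,M):\qquad \text{find } z \text{ such that}\quad z\ge 0,\quad Mz+q\ge 0,\quad z^T(Mz+q)=0 .$$

Its solution set is written $\mathbf{SOL}(q,M)$, and we put $M(t)=M+tI$.

Replacing $M$ by $M(\epsilon)$ is a classical way to regularize an LCP (see [4], 5.6). Adler and Verma ([1], Theorem 4.3) showed that it gives an exact polynomial time reduction for every Lemke processable class of semimonotone matrices. They used this to compare the complexity of several matrix classes within $\mathcal{PPAD}$. Our purpose is to give a simpler proof of their theorem.

The proof in [1] is the only earlier one known to us. (The later paper [2] reduces LCPs to bimatrix games, a different target.) It starts from the complementary matrix selected by a perturbed solution, and asks whether this matrix has a nonzero nonnegative null vector when $\epsilon$ is set to $0$. Such a vector gives a secondary ray. If there is none, Gordan's theorem and two applications of Farkas' lemma show that the original problem is solvable, provided $\epsilon$ is small enough. Finding the null vector or the solution takes a polynomial time linear programming algorithm. Bounding the size of $\epsilon$ is a further step, which a footnote leaves to standard arguments.

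We instead write down Cramer's rule with $\epsilon$ replaced by an indeterminate, and take its lowest order term. This one term gives the solution or the ray, and it can be read from the perturbed solution by rounding. A single inequality then provides the nonnegativity, the value of $\epsilon$, and the algorithm.

The ingredients are old. Deciding signs by the dominant coefficient in a parameter is the basis of lexicographic perturbation and of Jeroslow's asymptotic linear programming [7]; see [6] for a version using Laurent series. Venkateswaran [10] studied $\mathbf{LCP}(q,M(\epsilon))$ as $\epsilon\to0$ for $\mathbf{P_0}$ matrices. Reading the coefficients of an integer polynomial from one of its values is known as Kronecker substitution. From [1] we keep the complementary matrix and the idea of using the perturbed solution as a covering vector. Our contribution is the observation that these elementary devices can replace all the linear programming in the proof.

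Section 2 fixes the definitions, and section 3 contains the proof. Section 4 derives the consequences for $\mathcal{PPAD}$, and section 5 discusses an example and the hypotheses. Matrix classes are defined in Appendix A. All data, including $\epsilon$, are rational, except in Appendix B, which treats real data.

## 2 Secondary Rays and Lemke Processable Classes

We use the definitions of [1]. The set $\mathbf{SR}(q,M)$ of *secondary rays* consists of the tuples $(z,u,d,z_0,u_0)$, with vectors $z,u,d\ge0$ and scalars $z_0>0$, $u_0\ge0$, that satisfy

- **(R1)** $z\in\mathbf{SOL}(q+z_0d,M)$;
- **(R2)** $0\ne u\in\mathbf{SOL}(u_0d,M)$;
- **(R3)** $z^T(Mu+u_0d)=0$ and $u^T(Mz+q+z_0d)=0$;
- **(R4)** $u_i=0$ whenever $d_i=0$.

The vector $d$ is called the *covering vector*. A class of matrices $\mathbf Y$ is *Lemke processable* if, for every $M\in\mathbf Y$ and every $q$,

$$\mathbf{SR}(q,M)\neq\emptyset\quad\Longrightarrow\quad\mathbf{SOL}(q,M)=\emptyset .$$

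For $M$ in such a class, a secondary ray is a certificate that $\mathbf{SOL}(q,M)=\emptyset$, and it is checked by substitution. Examples listed in [1] include $\mathbf{P_0}\cap\mathbf{Q_0}$ and the copositive-plus matrices. We shall not need the Lemke algorithm itself.

## 3 Reduction via Perturbation and Rounding

Following [1], we call $\mathbf{LCP}(q,M)$ *reducible by perturbation* if there is an $\bar\epsilon>0$ such that, whenever $0<\epsilon\le\bar\epsilon$,

- (i) $\mathbf{LCP}(q,M(\epsilon))$ has a solution, and
- (ii) from any of its solutions one can compute, in polynomial time, a member of $\mathbf{SOL}(q,M)$ or a certificate that this set is empty.

Recall that $M$ is *semimonotone*, written $M\in\mathbf{E_0}$, if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i\ge0$.

Requirement (i) is a textbook fact for such matrices, and [1] quotes it. For completeness we prove it with the game of [2], section 6. We use Nash's theorem on symmetric games [8]: for every real square matrix $G$ there is a probability vector $\pi$, called a *symmetric equilibrium* of $G$, such that $(G\pi)_i=\min_j(G\pi)_j$ whenever $\pi_i>0$.

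**Lemma 3.1** *If $M\in\mathbf{E_0}$ and $\epsilon>0$, then $\mathbf{SOL}(q,M(\epsilon))\ne\emptyset$ for every $q$.*

#### Proof

Let $(x,\sigma)$ be a symmetric equilibrium of $G=\begin{pmatrix}M(\epsilon)&q\\0&0\end{pmatrix}$, so that $G(x,\sigma)=(M(\epsilon)x+\sigma q,\,0)$. If $\sigma=0$, semimonotonicity gives an $i$ with $x_i>0$ and $(M(\epsilon)x)_i>0$. This entry exceeds the last one, a contradiction. So $\sigma>0$ and the minimum entry is $0$. Hence $M(\epsilon)x+\sigma q$ is nonnegative and vanishes wherever $x_i>0$. That is, $x/\sigma\in\mathbf{SOL}(q,M(\epsilon))$. ∎

The substance of the theorem is requirement (ii). Let $M$ and $q$ have integer entries of absolute value at most $K$, and let

$$H=(nK+1)^n,\qquad 0<\epsilon<\frac1{2H}.$$

Write $\|f\|$ for the sum of the absolute values of the coefficients of a polynomial $f$. If $f$ has integer coefficients and $\|f\|\le H$, then $|f(\epsilon)-f(0)|\le\epsilon H<1/2$. Therefore

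$$f(0)\text{ is the integer nearest to }f(\epsilon).\tag{1}$$

Take any $z\in\mathbf{SOL}(q,M(\epsilon))$, and put $w=M(\epsilon)z+q$ and $\alpha=\{j\mid z_j>0\}$. Let $C(t)$ be the matrix whose $j$th column is that of $-M(t)$ for $j\in\alpha$, and that of $I$ otherwise. Since $z$ vanishes outside $\alpha$ and $w$ vanishes on $\alpha$,

$$C(\epsilon)(z+w)=w-M(\epsilon)z=q.\tag{2}$$

**Lemma 3.2** *In this setting, round the entries of the nonnegative vectors*

$$v_j=\epsilon^{-j}\,|\det C(\epsilon)|\,(z+w,\;1),\qquad j=0,1,\dots,n,$$

*to the nearest integers. Some result is nonzero, and the first nonzero result $(y,s)\ge0$ satisfies $C(0)y=sq$.*

#### Proof

Let $\delta(t)=\det C(t)$, and let $p_i(t)$ be the same determinant with column $i$ replaced by $q$. Cramer's rule is the polynomial identity

$$C(t)\,p(t)=\delta(t)\,q.\tag{3}$$

In each column of these determinants, the norms of the entries add up to at most $nK+1$. Expanding the determinants and using $\|fg\|\le\|f\|\|g\|$ gives $\|\delta\|,\|p_i\|\le H$. So (1) applies to $\delta$ and the $p_i$, and it still applies after factors $t$ are removed from them.

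The polynomial $\delta(t)=\pm\det(M_{\alpha\alpha}+tI)$ is nonzero and has degree at most $n$ (it is $1$ if $\alpha=\emptyset$). Removing all its factors $t$ and applying (1) shows that $\delta(\epsilon)\ne0$. Changing the signs of both $p$ and $\delta$ if necessary, we may assume $\delta(\epsilon)>0$. Since $C(\epsilon)$ is invertible, (2) and (3) give $v_j=\epsilon^{-j}(p(\epsilon),\delta(\epsilon))$.

Let $t^k$ be the highest power of $t$ that divides every entry of $(p,\delta)$, so $k\le n$. By (1), for $j\le k$ the vector $v_j$ rounds to the constant term of $t^{-j}(p,\delta)$. This term is zero for $j<k$, and is a nonzero vector $(y,s)$ for $j=k$. Dividing (3) by $t^k$ and setting $t=0$ gives $C(0)y=sq$. ∎

The theorem of Adler and Verma follows by substitution.

**Theorem 3.3** *Let $\mathbf Y\subseteq\mathbf{E_0}$ be Lemke processable. For every rational $M\in\mathbf Y$ and every rational $q$, $\mathbf{LCP}(q,M)$ is reducible by perturbation. One may take*

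$$\bar\epsilon=\frac{1}{3c\,(nK+1)^n},$$

*where $c$ is a positive integer such that $cM$ and $cq$ have integer entries of absolute value at most $K$.*

#### Proof

Requirement (i) is Lemma 3.1. Multiplying $M$, $q$ and $\epsilon$ by $c$ changes no solution set, and only rescales the entries $z_0,u_0$ of a secondary ray. So for (ii) we may assume $c=1$.

Take $(y,s)$ from Lemma 3.2. Split $y=u+r$, where $u\ge0$ vanishes outside $\alpha$ and $r\ge0$ vanishes on $\alpha$. The equation $C(0)y=sq$ then reads

$$r=Mu+sq,$$

and disjointness of supports gives $u^Tr=z^Tr=u^Tw=0$.

If $s>0$, then $u/s\in\mathbf{SOL}(q,M)$.

If $s=0$, then $r=Mu$, and $u\ne0$ because $(y,s)\ne0$. We claim that $(z,u,z,\epsilon,0)\in\mathbf{SR}(q,M)$. Condition (R1) holds because $Mz+q+\epsilon z=w$. Condition (R2) follows from $r\ge0$ and $u^Tr=0$, and (R3) is $z^Tr=u^Tw=0$. Finally, (R4) holds because $u$ vanishes outside $\alpha$. Since $M\in\mathbf Y$, this ray certifies that $\mathbf{SOL}(q,M)=\emptyset$.

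Computing $(y,s)$ takes one rational determinant and the scaling and rounding of at most $n+1$ vectors. Gaussian elimination finds the determinant in polynomial time [5]. The vector $z+w=C(\epsilon)^{-1}q$ has size polynomial in that of $(M,q,\epsilon)$, and hence so does each $v_j$. Lastly, with the smallest choices of $c$ and $K$, the size of $\bar\epsilon$ is polynomial in that of $(M,q)$. ∎

## 4 Consequences for the Complexity Class PPAD

Let $\mathbf Y$-$\mathbf{LCP}$ be the problem of solving $\mathbf{LCP}(q,M)$, or certifying that it has no solution, under the promise that $M\in\mathbf Y$. As in [1], membership in $\mathcal{PPAD}$ is understood subject to this promise.

The next statements are known from [1] and [2]. We include them to show that they too need no analysis of pivoting or degeneracy beyond one standard theorem: finding a symmetric equilibrium of a rational matrix is $\mathcal{PPAD}$-complete ([9], [3]; see [2], sections 3 and 5, for the symmetric form).

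**Corollary 4.1** *Let $\mathbf Y\subseteq\mathbf{E_0}$ be Lemke processable.*

- *(a) $\mathbf Y$-$\mathbf{LCP}$ reduces in polynomial time to $\mathbf E$-$\mathbf{LCP}$. It reduces to $\mathbf C$-$\mathbf{LCP}$ if $\mathbf Y\subseteq\mathbf{C_0}$, and to $\mathbf P$-$\mathbf{LCP}$ if $\mathbf Y\subseteq\mathbf{P_0}$.*
- *(b) $\mathbf Y$-$\mathbf{LCP}$ belongs to $\mathcal{PPAD}$.*
- *(c) If $\mathbf Y$ contains all square matrices with positive entries, then $\mathbf Y$-$\mathbf{LCP}$ is $\mathcal{PPAD}$-complete.*

#### Proof

(a) By the definitions, $M\in\mathbf{E_0}$ gives $M(\epsilon)\in\mathbf E$, and $M\in\mathbf{C_0}$ gives $M(\epsilon)\in\mathbf C$. If $M\in\mathbf{P_0}$, each principal minor of $M(\epsilon)$ is a monic polynomial in $\epsilon$ with nonnegative coefficients, so $M(\epsilon)\in\mathbf P$. Now apply Theorem 3.3.

(b) Take $\epsilon=\bar\epsilon$. The proof of Lemma 3.1 turns any symmetric equilibrium of $G$ into a perturbed solution, and Theorem 3.3 applies to it.

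(c) We use the reduction in [2], Theorem 1, credited there to Savani. Adding a constant to all entries of a matrix $G$ preserves its symmetric equilibria, so assume the entries are positive. Let $e$ be the vector of ones. An equilibrium $\pi$ gives the solution $\pi/(\pi^TG\pi)$ of $\mathbf{LCP}(-e,G)$, so this problem is solvable. Any solution $z$ is nonzero and gives the equilibrium $z/(e^Tz)$. ∎

## 5 Discussion

Both outcomes of the rounding already occur for $n=2$. Take $q=-e$ and $\epsilon=0.01$. For each matrix below, $w=0$ and $\det C(\epsilon)=0.0201$.

- For $M=\begin{pmatrix}1&1\\1&1\end{pmatrix}$, the perturbed solution is $z=e/2.01$. The vector $v_0=(0.01,\,0.01,\,0.0201)$ rounds to zero, and $v_1=(1,\,1,\,2.01)$ rounds to $(1,1,2)$. This gives the exact solution $(1/2,1/2)$, although $C(0)$ is singular.
- For $M=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, the perturbed solution is $z=100e$. The vector $v_0=(2.01,\,2.01,\,0.0201)$ rounds to $(2,2,0)$. This gives a secondary ray with $u=(2,2)$.

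Each hypothesis of Theorem 3.3 is used once. Semimonotonicity provides a perturbed solution, and Lemke processability makes a ray a certificate. The passage from a perturbed solution to a solution or a ray is valid for every matrix. The standing assumptions of [1], that the problem is nondegenerate and that $M\in\mathbf{Q_0}$, are not used.

Our certificate has exactly the form of the one in [1], Lemma 4.2. Any procedure that converts those rays into another kind of certificate for a particular class, such as a Farkas vector, therefore applies unchanged.

Finally, the covering vector can be made strictly positive. Take $d_i=z_i$ for $i\in\alpha$ and $d_i=1$ otherwise. Then $Mz+q+\epsilon d$ is still nonnegative and still vanishes on $\alpha$, so (R1)–(R4) continue to hold. The theorem thus needs the implication of section 2 only for rays with $d>0$ and $u_0=0$.

#### References

- [1] I. Adler and S. Verma. "The Linear Complementarity Problem, Lemke Algorithm, Perturbation, and the Complexity Class PPAD," manuscript, Department of IEOR, University of California, Berkeley, February 2011. Available at Optimization Online.
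- [2] I. Adler and S. Verma. "A direct reduction of PPAD Lemke-verified linear complementarity problems to bimatrix games," arXiv:1302.0067, 2013.
- [3] X. Chen, X. Deng, and S.-H. Teng. "Settling the complexity of computing two-player Nash equilibria," *Journal of the ACM*, 56(3), 2009.
- [4] R.W. Cottle, J.-S. Pang, and R.E. Stone. *The Linear Complementarity Problem*, Academic Press, 1992.
- [5] J. Edmonds. "Systems of distinct representatives and linear algebra," *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.
- [6] J.A. Filar, K.E. Avrachenkov, and E. Altman. "An asymptotic simplex method for parametric linear programming," *Proceedings of Information, Decision and Control (IDC)*, IEEE, 1999.
- [7] R.G. Jeroslow. "Asymptotic linear programming," *Operations Research*, 21(5):1128–1141, 1973.
- [8] J. Nash. "Non-cooperative games," *Annals of Mathematics*, 54(2):286–295, 1951.
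- [9] C.H. Papadimitriou. "On the complexity of the parity argument and other inefficient proofs of existence," *Journal of Computer and System Sciences*, 48(3):498–532, 1994.
- [10] V. Venkateswaran. "An algorithm for the linear complementarity problem with a $P_0$-matrix," *SIAM Journal on Matrix Analysis and Applications*, 14(4):967–977, 1993.

# Appendices

## A Matrix Classes

The terminology is that of [4]. A square matrix $M$ belongs to

- $\mathbf{E_0}$ (semimonotone) if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i\ge0$, and to $\mathbf E$ if the same holds with $(Mx)_i>0$;
- $\mathbf{C_0}$ (copositive) if $x^TMx\ge0$ for every nonzero $x\ge0$, and to $\mathbf C$ if this inequality is always strict;
- $\mathbf{P_0}$ if no principal minor is negative, and to $\mathbf P$ if every principal minor is positive;
- $\mathbf{Q_0}$ if $\mathbf{LCP}(q,M)$ is solvable for each $q$ for which the system $z\ge0$, $Mz+q\ge0$ is feasible.

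A copositive matrix is *copositive-plus* if $(M+M^T)x=0$ for all $x\ge0$ with $x^TMx=0$.

## B Real Data

For real $M$, $q$ and $\epsilon$, the reducibility asserted in Theorem 3.3 remains true. Time is now measured in arithmetic operations and comparisons, and the formula for $\bar\epsilon$ is replaced as follows.

As $\alpha$ ranges over the subsets of $\{1,\dots,n\}$, only finitely many polynomials $\delta$ and $p_i$ arise. Choose $\bar\epsilon>0$ so that none of the nonzero ones has a root in $(0,\bar\epsilon]$.

Let $0<\epsilon\le\bar\epsilon$ and $z\in\mathbf{SOL}(q,M(\epsilon))$. Then $\delta(\epsilon)\neq0$, and we fix the sign of $(p,\delta)$ so that $\delta(\epsilon)>0$. By (2) and (3), $(p,\delta)$ is nonnegative at $\epsilon$, and hence on all of $(0,\bar\epsilon]$. Its lowest order nonzero coefficient vector

$$(y,s)=\lim_{t\downarrow0}t^{-k}(p(t),\delta(t))$$

is therefore nonnegative, and (3) gives $C(0)y=sq$. To compute it, evaluate the $n+1$ determinants at $t=0,1,\dots,n$ and interpolate. Lemma 3.1 and the cases $s>0$ and $s=0$ in the proof of Theorem 3.3 apply without change.
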